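# Certification of Emulator Models by Guided Simulation at Minimax Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An emulator for an expensive simulator should come with evidence that it is accurate at every parameter value of interest. We determine how many simulations are needed to train an emulator and certify it, with a certificate that stays valid when the model is misspecified. Suppose there are $k$ parameter values, $m$ outcomes, and a model class of log-size $H$ with likelihood ratios at most $K\le\infty$. Up to logarithmic factors, the minimax cost of Hellinger accuracy $\varepsilon$ is $(k\sqrt m+\min\{KH,\sqrt{kmH}\})/\varepsilon^2$. It is attained by a simple loop that retrains, tests locally, and doubles the ensemble wherever the test fails. For bounded likelihood ratios we give corresponding upper and lower bounds for each individual class in terms of its local metric entropy. As an application, we find the minimax exponent for uniformly accurate emulation of Sobolev-smooth simulators. No fixed design attains it.

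## 1 Introduction

A stochastic simulator defines a likelihood $p_\theta(x)$ that can be sampled but not evaluated. When runs are expensive, they are made in ensembles at a limited number of parameter values, and inference relies on a fitted emulator $\hat p_\theta$. The true parameter is unknown, so accuracy on average over $\theta$ is not enough. If the emulator is within total variation distance $\varepsilon$ of the simulator at every $\theta$, then any test or confidence set for an observation $x$ that is calibrated on the emulator keeps its level up to $\varepsilon$.

Dalmasso, Lee, Izbicki, Pospisil, Kim and Lin [8] proposed to check an emulator by a local test at each parameter value and to pool the results into a global test. Their motivating question is whether a fit is good enough to stop. They leave as future work the design of guided simulations that balance accuracy against cost. We address the quantitative question behind both: how many simulations does it take to obtain an emulator that is *known* to be good?

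Two obstacles arise. First, a trained emulator is never exact, so a useful test must tolerate small errors. On $m$ outcomes, an exact null can be tested with about $\sqrt m$ draws [17]. A tolerant test needs about $m/\log m$ [20], nearly as many as estimation with no model. Second, each failed test leads to more training and testing, and these costs may accumulate.

We show that interleaving training and testing overcomes both obstacles as far as is possible. With $k$ parameter values and a class of $e^H$ models whose likelihood ratios are at most $K$, the minimax cost is, up to logarithms,

$$\frac{k\sqrt m+\min\{KH,\sqrt{kmH}\}}{\varepsilon^2},\qquad 1\le H\le km. \tag{1}$$

For bounded $K$, this is the cost of learning the model once plus one test of an exact null at each parameter value. For unbounded $K$, the second term becomes the geometric mean of the model complexity $H$ and the size $km$ of the full probability table.

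**Related Work.** At a single parameter value, Acharya, Daskalakis and Kamath [1] test membership in a class by learning in $\chi^2$ distance and then applying a $\chi^2$-tolerant test. Daskalakis, Kamath and Wright [9] extend that test to Hellinger alternatives. Our local statistic is a clipped version of theirs. In total variation, the cost of tolerance is determined in [5] and the cost of high confidence in [10]. Our moment-matching lower bound follows the approach of [5, 20, 21].

The idea of training on pooled data and dropping the tasks that pass a check comes from collaborative PAC learning [3]; see also [11]. There the loss is observable, so checks are cheap. Confidence sets are used to stop or allocate sampling in matrix estimation [6, 15]. Our requirement that a certificate hold outside the model parallels testable learning [18]. Hore and Barber [13] give assumption-free certificates for a smoothed distance between two distributions.

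In scalar regression, adaptive design gains at most logarithmic factors over Hölder balls [7], and over Besov balls in uniform norm [4]. Heinrich [12] found a polynomial gain for parametric integration over Sobolev spaces from exact function values. That is the closest analogue we know of the result in Section 3.

**Novelty.** To our knowledge, these are the first matching upper and lower bounds for training and certification together. They show:

(i) **how many** simulations are needed, in the worst case over classes (Theorem 3) and for each class with bounded likelihood ratios (Theorem 4);

(ii) **where** to run them, since doubling the ensemble where a local test fails is optimal (Corollary 1), while every fixed design can be polynomially worse (Example 1 and Theorem 5);

(iii) **which** local test to use, namely one whose tolerance grows with the ensemble size (Theorem 2).

**Organization.** Section 2 describes the procedure, its guarantees and the lower bounds. Section 3 treats smooth simulators on a continuous parameter space. Proofs are in the Appendix.

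**Notation.** A simulator is a family $p=(p_\theta)_{\theta\in\Theta}$ of distributions on a feature space $\mathcal X$. We call the elements of $\Theta$ *sites*, and in Section 2 we take $|\Theta|=k$. Put

$$h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \rho(p,p')=\sup_\theta h(p_\theta,p'_\theta).$$

Total variation is at most $h$, and $h^2\le \mathrm{KL}$. If $P\le KQ$, then $\mathrm{KL}(P\|Q)\le4Kh^2(P,Q)$. A class $\mathcal P$ has *ratio bound* $K$ if $p_\theta\le Kp'_\theta$ for all $p,p'\in\mathcal P$ and all $\theta$. The value $K=\infty$ imposes no restriction. The letters $c,C$ denote positive constants that may change between lines and are absolute unless stated otherwise.

## 2 Model Certification by Guided Simulation

The procedure uses two components. A *trainer* reads simulations one at a time and, before each one, forecasts its distribution. Any sequentially refitted emulator is a trainer. A *local test* receives a distribution $q$ and an ensemble from one site, and either passes or fails $q$.

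**Algorithm 1: Guided Simulation**

*Input:* a trainer, a local test, an initial size $n_0$. All sites start open.

For $i=0,1,2,\dots$, with $n_i=2^in_0$:

1. Run an ensemble of $2n_i$ simulations at each open site.
2. Feed the first half of each ensemble to the trainer, one site after another. Let $\bar q_\theta$ be the average of the $n_i$ forecasts made at $\theta$.
3. Test $\bar q_\theta$ on the second half of the ensemble. If it passes, set $\hat p_\theta=\bar q_\theta$ and close $\theta$.
4. If no site is open, return $\hat p$.

One trainer is shared by all sites and rounds. The simulations in each round form a single batch that can be run in parallel.

### 2.1 Theoretical Guarantees for Guided Simulation

Throughout Section 2, fix $0<\varepsilon\le2$ and $0<\delta\le\min\{0.01,1/k\}$.

**Definition 1.** A procedure chooses sites sequentially and then returns an emulator or declines. It is *certified* if, for **every** simulator $p$, it returns an emulator with $\rho(\hat p,p)>\varepsilon$ with probability at most $\delta$. The cost $N(\mathcal P)$ is the smallest simulation budget of a certified procedure that declines with probability at most $0.1$ for each $p\in\mathcal P$.

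Thus the model class affects the cost but not the validity of the certificate.

**Assumption 1.** There are $H,\zeta\ge0$ such that, for every sequential choice of training sites $\theta_1,\theta_2,\dots$ and every bounded stopping time $\tau$, the forecasts $q_l$ satisfy

$$\mathbb E\sum_{l\le\tau}h^2(p_{\theta_l},q_l)\le H+\zeta\,\mathbb E\tau .$$

**Assumption 2.** If $h(p_\theta,q)>\varepsilon$, the local test with $n_i$ draws passes $q$ with probability at most $2^{-i-1}\delta/k$.

**Assumption 3.** There are $n_*\ge n_0$ and $\eta>0$ such that, if $n_i\ge n_*$ and $h^2(p_\theta,q)\le\eta$, the local test passes $q$ with probability at least $0.9$.

The last two assumptions are needed only for those $q$ that Algorithm 1 can produce. In Assumption 1, $H$ measures the complexity of the model and $\zeta$ its approximation error. For example, let the trainer be the Bayesian predictive distribution under a uniform prior on a finite class $\mathcal Q$. By a classical argument [22], recalled in Appendix A, Assumption 1 then holds with

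$$H=\log|\mathcal Q|,\qquad \zeta=\min_{q\in\mathcal Q}\max_\theta\mathrm{KL}(p_\theta\|q_\theta). \tag{2}$$

**Theorem 1.** *Under Assumption 2, Algorithm 1 returns an emulator with $\rho(\hat p,p)>\varepsilon$ with probability at most $\delta$. If Assumptions 1 and 3 also hold and $\zeta\le\eta/10$, its expected number of simulations is at most*

$$14\,kn_*+7H/\eta .$$

The algorithm does not use $H$, $n_*$ or $\eta$. It therefore achieves the best trade-off between ensemble size and tolerance that the local test offers.

### 2.2 Local Test via a Clipped Chi-Squared Statistic

Now let $\mathcal X=\{1,\dots,m\}$ with $m\ge2$. The usual $\chi^2$ statistic can reject a good emulator because of a few outcomes whose probabilities it badly underestimates. We limit their influence by clipping. Below, $c_1$ is a small absolute constant.

**Algorithm 2: Local Test for Fixed $\theta$**

*Input:* a distribution $q$ and $n$ draws from $p_\theta$.

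1. Set $\gamma=n\varepsilon^2/(8m)$, $\lambda=c_1\min\{1,n\varepsilon^2/m\}$ and $\mu_x=nq(x)/2+\gamma$.
2. Draw $M\sim\mathrm{Poi}(n/2)$, and fail if $M>n$.
3. Let $N_x$ be the count of $x$ among the first $M$ draws, plus an independent $\mathrm{Poi}(\gamma)$ variable.
4. Pass if and only if

$$\sum_x\min\Big\{\frac{(N_x-\mu_x)^2-N_x}{\mu_x},\ \frac{N_x+\mu_x}{\lambda}\Big\}\le\frac{n\varepsilon^2}{200}.$$

**Theorem 2.** *Let $p_\theta$ and $q$ be arbitrary distributions on $\mathcal X$.*

*(a) If $h(p_\theta,q)>\varepsilon$, Algorithm 2 passes with probability at most $\exp(-c\min\{n\varepsilon^2,n^2\varepsilon^4/m\})$.*

*(b) Suppose $n\varepsilon^2\ge C\sqrt m$ and $p_\theta\le Kq$, where $K\le\infty$. Algorithm 2 passes with probability at least $0.9$ whenever*

$$h^2(p_\theta,q)\le c\,\varepsilon^2\max\big\{1/K,\ \min\{1,n\varepsilon^2/m\}\big\}.$$

Define

$$t=\log(k/\delta),\qquad V=\sqrt{mt}+t .$$

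**Corollary 1.** *Run Algorithm 1 with Algorithm 2 and $n_0=\lceil CV/\varepsilon^2\rceil$. The procedure is certified for every trainer. Suppose that Assumption 1 holds with $1\le H\le km$ and $\zeta\le c\varepsilon^2/\sqrt{km}$, and that all forecasts satisfy $p_{\theta_l}\le Kq_l$, where $K\le\infty$. Then the expected number of simulations is at most*

$$C\varepsilon^{-2}\big(kV+\min\{KH,\sqrt{kmH}\}\big).$$

Ensemble sizes double, so a budget of this order is spent in $O(\log(km))$ batches.

### 2.3 Minimax Cost of Certification

Our main result is that no procedure does substantially better, whatever its trainer, tests or design.

**Theorem 3.** *Let $1\le H\le km$, $2\le K\le\infty$ and $\varepsilon\le c$. Let $N^*$ be the supremum of $N(\mathcal P)$ over classes with $|\mathcal P|\le e^H$ and ratio bound $K$. Then*

$$\frac{c}{\varepsilon^2}\Big(kV+\frac{\min\{KH,\sqrt{kmH}\}}{\log^4(2m)}\Big)\le N^*\le\frac C{\varepsilon^2}\Big(kV+\min\{KH,\sqrt{kmH}\}\Big).$$

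For bounded ratios, we can describe the cost class by class. Let $H_{\mathcal P}(u)$ be the local metric entropy of Le Cam and Birgé [2]. It is the supremum of the log-cardinalities of subsets of $\mathcal P$ that have pairwise $\rho$-distances greater than $u$ and lie within $2u$ of one member of $\mathcal P$.

**Theorem 4.** *Let $\mathcal P$ be any class with ratio bound $K<\infty$. There are $c,C,j_0$, depending only on $K$, such that*

$$c\Big(\frac{kV}{\varepsilon^2}+\max_{j\ge1}\frac{H_{\mathcal P}(2^j\varepsilon)}{(2^j\varepsilon)^2}\Big)\le N(\mathcal P)\le C\Big(\frac{kV}{\varepsilon^2}+\sum_{j\ge-j_0}\frac{H_{\mathcal P}(2^j\varepsilon)}{(2^j\varepsilon)^2}\Big).$$

*For the term $kV/\varepsilon^2$ in the lower bound, we assume that some member of $\mathcal P$ has all probabilities at least $300\varepsilon^2/m$.*

The sum has $O(1+\log(2/\varepsilon))$ nonzero terms. The two bounds agree up to constants whenever $H_{\mathcal P}(u)\lesssim H_{\mathcal P}(2\varepsilon)$ for all $u\ge2^{-j_0}\varepsilon$, as for the usual parametric and polynomial entropy rates. In that case

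$$N(\mathcal P)\asymp\frac{kV+H_{\mathcal P}(2\varepsilon)}{\varepsilon^2}.$$

**Remark 1 (Arbitrary data and non-tolerant tests).** For any feature space and distance, suppose that $n(u)$ draws suffice to test $p_\theta=q$ against distance greater than $\varepsilon$ with both errors at most $e^{-u}$. Then every class with $|\mathcal P|\le e^H$ satisfies

$$N(\mathcal P)\le3k\,n(u),\qquad u=H/k+2\log(3k/\delta).$$

So the sites share the cost of searching over the models. With $n(u)$ proportional to $\sqrt{mu}$, this gives another explanation of the geometric mean in (1). The proof is in Appendix A.

### 2.4 Examples

**Example 1 (One anomalous site).** Suppose the simulator is uniform at all sites except one unknown site. There it is one of $e^{cm}$ perturbations of the uniform distribution, with pairwise distances greater than $2\varepsilon$ and relative size $O(\varepsilon)$. Guided simulation costs $O((kV+m)/\varepsilon^2)$. Every design chosen in advance, even at random, needs order $km/\varepsilon^2$ simulations (Appendix C). A fixed design therefore gains essentially nothing from the model.

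**Example 2 (Neural emulators).** Suppose that $\log p_\theta(x)$ is $B$-Lipschitz in a weight vector in $[-1,1]^W$, in the maximum norm, with $B\ge1$. A grid on the weights gives (2) with $\zeta\le c\varepsilon^2/\sqrt{km}$ and $H\lesssim W\log(CBkm/\varepsilon)$. Hence, when this $H$ is at most $km$, the upper bound (1) holds with $W$ in place of $H$, up to logarithms. If the network cannot represent the simulator, the certificate remains valid.

## 3 Applications

We now apply Theorem 1 to continuous parameters and features. Let $\Theta$ and $\mathcal X$ be unit tori of dimensions $D\ge1$ and $d\ge1$. For $s>(D+d)/2$ and $R>0$, let $\mathcal S$ be the class of conditional densities with

$$\tfrac12\le p\le2,\qquad\|p-1\|_{H^s(\Theta\times\mathcal X)}\le R,$$

where $H^s$ is the $L^2$ Sobolev space. Finitely many runs cannot certify a continuum of sites without assumptions, so here we require only that $\rho(\hat p,p)\le\varepsilon$ with probability at least $0.9$ for each $p\in\mathcal S$. Let $N_{\rm guided}$ and $N_{\rm fixed}$ be the smallest budgets that achieve this with sequential designs and with designs chosen in advance.

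**Theorem 5.** *As $\varepsilon\to0$, with constants depending on $D,d,s,R$,*

$$N_{\rm fixed}\asymp\varepsilon^{-2-\frac{D+d}{s-D/2}},$$

$$\varepsilon^{-2-\frac{D+d}s}+\varepsilon^{-2-\frac{D+d/2}{s-D/2}}\ \lesssim\ N_{\rm guided}\ \lesssim\ \varepsilon^{-2-\frac{D+d}s}+\varepsilon^{-2-\frac{D+d/2}{s-D/2}}\log\frac1\varepsilon .$$

Guidance strictly improves the exponent for all admissible $D,d,s$. The two guided terms are again the costs of training and testing. Testing halves the contribution of the feature dimension $d$, a saving that has no counterpart in scalar regression.

If $s>D(D+d)/d$, which always holds when $d\ge2D$, then $N_{\rm guided}\asymp\varepsilon^{-2-(D+d)/s}$. This is the classical cost of accuracy on average over $\theta$, so uniform accuracy costs only a constant factor more. For instance, with $D=2$, $d=7$ and $s=5$, the fixed and guided costs are of order $\varepsilon^{-4.25}$ and $\varepsilon^{-3.8}$.

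## 4 Final Remarks

Local goodness-of-fit tests are enough to allocate simulations at the minimax cost, provided they are suitably tolerant and interleaved with training. Three questions remain open. Theorem 3 leaves a logarithmic gap in its second term. We have no class-by-class formula for unbounded likelihood ratios. Finally, our cost bounds are attained with Bayesian trainers, which may be expensive to compute. The certificate holds for any trainer, but we have not established Assumption 1 for gradient-trained networks.

## References

[1] J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.

[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.

[3] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[4] A. D. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* 41, 2013.

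[5] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[6] A. Carpentier, J. Eisert, D. Gross, R. Nickl. Uncertainty quantification for matrix compressed sensing and quantum tomography problems. *High Dimensional Probability VIII*, 2019.

[7] R. Castro, R. Willett, R. Nowak. Faster rates in regression via active learning. *NeurIPS*, 2005.

[8] N. Dalmasso, A. B. Lee, R. Izbicki, T. Pospisil, I. Kim, C.-A. Lin. Validation of approximate likelihood and emulator models for computationally intensive simulations. *AISTATS*, 2020.

[9] C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

[10] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[11] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.

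[12] S. Heinrich. Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499.

[13] R. Hore, R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

[14] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] A. Locatelli, A. Carpentier, M. Valko. Active multiple matrix completion with adaptive confidence sets. *AISTATS*, 2019.

[16] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47, 2019.

[17] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.

[18] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

[19] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

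[20] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[21] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

[22] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1999.

# Appendix

## A Proofs for Guided Simulation

**Proof of (2).** Let $q^*$ attain the minimum. The product of the predictive densities is the marginal likelihood, so

$$\prod_{l\le\tau}q_l(X_l)\ge|\mathcal Q|^{-1}\prod_{l\le\tau}q^*_{\theta_l}(X_l).$$

Divide by $\prod_l p_{\theta_l}(X_l)$, take logarithms, and take expectations. This gives

$$\mathbb E\sum_{l\le\tau}\mathrm{KL}(p_{\theta_l}\|q_l)\le\log|\mathcal Q|+\zeta\,\mathbb E\tau .$$

Now use $h^2\le\mathrm{KL}$. If the marginal likelihood vanishes, which has probability zero when $\zeta<\infty$, the trainer may forecast arbitrarily. ∎

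**Proof of Theorem 1.** Each test uses draws that are independent of the distribution being tested. A union bound over sites and rounds gives error probability at most $k\sum_i2^{-i-1}\delta/k=\delta$.

Let $a_i$ be the expected number of training draws in round $i$. Let $\ell_i$ be the expected sum of $h^2(p_{\theta_l},q_l)$ over those draws. By convexity of $h^2$, a site with $h^2(p_\theta,\bar q_\theta)>\eta$ contributes more than $n_i\eta$ to this sum. If $n_i\ge n_*$, every other open site stays open with probability at most $0.1$. Since the sizes double,

$$a_{i+1}\le a_i/5+2\ell_i/\eta\qquad\text{whenever }n_i\ge n_* .$$

The rounds up to and including the first with $n_i\ge n_*$ use at most $4kn_*$ training draws. The number of training draws through round $I$ is a bounded stopping time with mean $A_I=\sum_{i\le I}a_i$. Summing and applying Assumption 1,

$$A_I\le4kn_*+A_I/5+2(H+\zeta A_I)/\eta .$$

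Hence $0.6A_I\le4kn_*+2H/\eta$. Let $I\to\infty$ and double to include the test draws. ∎

**Proof of Corollary 1.** For $C$ large, the bound in Theorem 2(a) at size $n_i$ is at most $\exp(-2^{i+1}t)\le2^{-i-1}\delta/k$. So Assumption 2 holds for all $p$ and $q$.

If $KH\le\sqrt{kmH}$, take $n_*=n_0$ and $\eta=c\varepsilon^2/K$. Otherwise take

$$n_*=\max\{n_0,\varepsilon^{-2}\sqrt{mH/k}\},\qquad\eta=c\varepsilon^2\sqrt{H/(km)}.$$

In both cases Theorem 2(b) gives Assumption 3, and $\eta\gtrsim\varepsilon^2/\sqrt{km}$. Apply Theorem 1. ∎

**Proof of Remark 1.** Keep a list of models, initially $\mathcal P$. At the current site, draw one ensemble of size $n(u)$ and use it to test every listed model. If a fraction at least $e^{-u/2}$ passes, close the site with a uniformly chosen passing model and move on. Otherwise delete the failing models and repeat. Decline if the list becomes empty.

Each deletion shrinks the list by a factor greater than $e^{u/2}$, and $2H/u<2k$. So there are at most $3k$ attempts. In each attempt, the expected fraction of models that are inaccurate at the site and pass is at most $e^{-u}$. The probability of closing the site wrongly is therefore at most $e^{-u/2}\le\delta/(3k)$. If $p\in\mathcal P$, it is deleted with probability at most $3ke^{-u}\le\delta$. ∎

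## B Proofs for the Local Test

**Proof of Theorem 2.** The event $M>n$ has probability at most $2/n$ and only causes failure. We may therefore analyze independent counts $N_x\sim\mathrm{Poi}(\nu_x)$, where $\nu_x=np_\theta(x)/2+\gamma$. Dropping the index $x$, write

$$Z=\frac{(N-\mu)^2-N}{\mu},\qquad\tilde Z=\min\Big\{Z,\frac{N+\mu}\lambda\Big\},$$

$$r=\frac\nu\mu,\qquad a=\frac{(\nu-\mu)^2}\mu,\qquad b=\frac{(\nu-\mu)^2}{\nu+\mu}.$$

Direct calculation gives

$$\mathbb EZ=a,\qquad\operatorname{Var}Z=2r^2+4ra,\qquad r^2\le2+2a/\mu. \tag{3}$$

Also $\mu(Z+2)=(N-1-\mu)^2+N-1\ge0$, so $\tilde Z\ge-2$. Finally, $\lambda\le8c_1\min\{1,\mu\}$.

**• Part (a).** We first show that, for $c_1$ small,

$$\mathbb Ee^{-\lambda\tilde Z}\le\exp(-\lambda b/24+4\lambda^2). \tag{4}$$

Suppose $b\ge70$. By Bernstein's inequality, $|N-\nu|\le|\nu-\mu|/2$ except with probability $2e^{-b/12}$. On that event $|N-\mu|\ge|\nu-\mu|/2\ge b/2$. Consequently

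$$Z\ge\frac{(N-\mu)^2}{2\mu}-1\ge\frac b{12},\qquad\frac{N+\mu}\lambda\ge\frac b2 .$$

Thus $\mathbb Ee^{-\tilde Z}\le(2e^2+1)e^{-b/12}\le e^{-b/24}$. Since $\lambda\le1$, Jensen's inequality gives (4).

Suppose $b<70$. Then $\nu\le\max\{3\mu,210\}$. So $\lambda r$, $\lambda/\mu$ and $\lambda a=\lambda b(1+r)$ are all at most $Cc_1$. By (3),

$$\lambda^2\mathbb EZ^2\le\lambda a(\lambda a+4\lambda r+4\lambda/\mu)+4\lambda^2\le\lambda a/2+4\lambda^2 .$$

We also have the pointwise bound $e^{-\lambda\tilde Z}\le1-\lambda Z+\lambda^2Z^2$. Without clipping, this is the inequality $e^{-y}\le1-y+y^2$ for $y\ge-1$. Clipping cannot occur at $N=0$, where $Z=\mu$. So when it occurs, $\lambda Z>1$, and the right side is at least one while the left side is at most one. Taking expectations and using $a\ge b$ proves (4).

Since $y^2/(z+w)\ge y^2/z-w$ for $|y|\le z$ and $w\ge0$,

$$\sum_xb_x\ge\frac n2h^2(p_\theta,q)-2m\gamma\ge\frac{n\varepsilon^2}4 .$$

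By (4) and Markov's inequality, the test passes with probability at most

$$\exp\big(\lambda n\varepsilon^2/200-\lambda n\varepsilon^2/96+4m\lambda^2\big).$$

As $m\lambda\le c_1n\varepsilon^2$, this is at most $\exp(-\lambda n\varepsilon^2/400)$ when $c_1\le1/2000$.

**• Part (b).** Take $\kappa=\max\{K,4\}$ if $1/K$ attains the maximum in the hypothesis, and $\kappa=4$ otherwise. Let $S=\{x:\nu_x\le\kappa\mu_x\}$ and $e_x=(\sqrt{\nu_x}-\sqrt{\mu_x})^2$. Then $\sum_xe_x\le nh^2(p_\theta,q)/2$. The statistic is at most

$$\sum_{x\in S}Z_x+\lambda^{-1}\sum_{x\notin S}(N_x+\mu_x).$$

On $S$ we have $a_x\le4\kappa e_x$. Off $S$ we have $\nu_x+\mu_x\le5e_x$. For the first choice of $\kappa$, the second sum is empty. In either case, both terms have mean at most $C'c\,n\varepsilon^2$, where $c$ is the constant in the hypothesis and $C'$ is absolute.

For $c$ small, (3) and $\mu_x\ge\gamma$ give $\sum_Sr_x^2\le3m$. Hence the first sum has variance at most $6m+4\sqrt{3m}\,n\varepsilon^2$. Apply Chebyshev's inequality to the first term and Markov's inequality to the second. For $c$ small and $C$ large, each exceeds $n\varepsilon^2/400$ with probability at most $0.03$, and $2/n\le0.03$. ∎

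## C Proofs for the Minimax Cost

Let $T_\theta$ be the number of simulations at site $\theta$. We use three lemmas. The first is Fano's inequality. The second bounds the divergence for the random-sign mixtures of [14, 17], in the direction needed for one-sided errors.

**Lemma 1.** *Let $p^1,\dots,p^M$, with $M\ge2$, have pairwise $\rho$-distances greater than $2\varepsilon$. Suppose $\mathrm{KL}(p^j_\theta\|p^0_\theta)\le\kappa_\theta$ for some $p^0$ and all $j,\theta$. A procedure that returns an $\varepsilon$-accurate emulator with probability at least $0.89$ under each $p^j$ satisfies*

$$\max_j\mathbb E_j\sum_\theta\kappa_\theta T_\theta\ge\tfrac13\log M.$$

*Proof.* By the chain rule, the left side bounds the mutual information between a uniform index $j$ and the transcript. The index can be decoded with error probability at most $0.11$. By Fano's inequality, the information is at least $0.89\log M-0.35\ge\frac13\log M$. ∎

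**Lemma 2.** *Let $u_1,\dots,u_G$ have disjoint supports, with $|u_g|\le1/2$, $\mathbb E_{P_0}u_g=0$ and $\mathbb E_{P_0}u_g^2\le v$. Let $\bar P^n$ be the law of $n$ draws from $(1+\sum_g\omega_gu_g)P_0$, averaged over uniform signs $\omega$. Then*

$$\mathrm{KL}(P_0^n\|\bar P^n)\le3nGv\min\{1,nv\}.$$

*Proof.* The posterior of $\omega$ factorizes because the supports are disjoint. After $i$ draws, the predictive density relative to $P_0$ is $1+\sum_g\tanh(S_g)u_g$, where $S_g=\sum_{l\le i}\operatorname{artanh}u_g(X_l)$.

Under $P_0$, we have $|\mathbb ES_g|\le nv$ and $\operatorname{Var}S_g\le2nv$. So $\mathbb E\tanh^2S_g\le3\min\{1,nv\}$. Now use the chain rule and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. ∎

**Lemma 3.** *For each $\theta$, let $\pi_\theta$ and $\pi'_\theta$ be finitely supported priors on distributions, whose supports are more than $2\varepsilon$ apart. Suppose $\bigotimes_\theta\pi_\theta$ is supported in $\mathcal P$. Then for some $\theta$, a randomized test based on $n=\lfloor4N(\mathcal P)/k\rfloor$ draws accepts with probability at least $0.6$ under $\pi_\theta$ and at most $\delta$ under $\pi'_\theta$.*

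*Proof.* Run an optimal procedure under the product prior, and choose $\theta$ with $\mathbb ET_\theta\le N(\mathcal P)/k$. The test runs this procedure, using the given draws at $\theta$ and generating all other sites from their priors. It accepts if $T_\theta\le n$ and the procedure returns an emulator with $\hat p_\theta$ within $\varepsilon$ of the support of $\pi_\theta$.

Under $\pi_\theta$, this has probability at least $0.89-0.25$. Under $\pi'_\theta$, acceptance implies that an inaccurate emulator was returned. ∎

**Proof of Theorem 4.**

**• Lower bound.** For $u\ge2\varepsilon$, apply Lemma 1 to a packing in the definition of $H_{\mathcal P}(u)$, with $\kappa_\theta=16Ku^2$. This gives the entropy term.

For the other term, let $p^0\in\mathcal P$ have all probabilities at least $300\varepsilon^2/m$. Form $G=\lfloor m/2\rfloor\ge m/3$ disjoint pairs of outcomes. At each site, choose $u_g$ supported on pair $g$, with mean zero and second moment $v=25\varepsilon^2/G$ under $p^0_\theta$. Then $|u_g|\le1/2$. Every perturbation in Lemma 2 has squared Hellinger distance at least $Gv/5>4\varepsilon^2$ from $p_\theta^0$.

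Apply Lemma 3 with $\pi_\theta$ the point mass at $p_\theta^0$. Data processing and Lemma 2 give

$$Cn\varepsilon^2\min\{1,n\varepsilon^2/m\}\ge0.6\log(1/\delta)-\log2\ge t/5,$$

where the last step uses $\delta\le\min\{0.01,1/k\}$. Hence, with an absolute constant,

$$N(\mathcal P)\ge ckV/\varepsilon^2 . \tag{5}$$

**• Upper bound.** Put $\varepsilon_j=2^j\varepsilon$. Proceed in stages from the largest $j$ with $\varepsilon_j\le2$ down to $j=0$. Stage $j$ starts with an emulator intended to be within $2\varepsilon_j$ of $p$. At the first stage, any emulator qualifies.

Choose $p^0\in\mathcal P$ within $2\varepsilon_j$ of this emulator, and decline if there is none. If $p\in\mathcal P$ and the previous stage was correct, then $\rho(p,p^0)\le4\varepsilon_j$. Iterating maximal packings gives a $2^{-j_0}\varepsilon_j$-net $\mathcal Q\subset\mathcal P$ of this ball in $\mathcal P$, with

$$\log|\mathcal Q|\le\sum_{l=-j_0}^{1}H_{\mathcal P}(2^l\varepsilon_j).$$

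Run Algorithms 1 and 2 with the Bayesian trainer on $\mathcal Q$, accuracy $\varepsilon_j$ and error probability $2^{-j-1}\delta$. Theorem 2 gives $\eta=c\varepsilon_j^2/K$ with $n_*=n_0\lesssim(j+2)V/\varepsilon_j^2$. For $j_0$ large, (2) gives $\zeta\le4K4^{-j_0}\varepsilon_j^2\le\eta/10$.

By Theorem 1, the expected total cost of the stages whose predecessors were all correct is at most the claimed bound. Decline if twenty times that bound would be exceeded. On $\mathcal P$, the procedure then declines with probability at most $0.05+\delta$. The last stage certifies its output for every simulator. ∎

**Proof of Theorem 3.**

**• Upper bound.** Use Corollary 1 with the Bayesian trainer on $\mathcal P$, for which $\zeta=0$. Its forecasts are mixtures of members of $\mathcal P$, so they satisfy the ratio bound. Decline at ten times the bound on the expected cost.

**• Lower bound: preliminary cases.** The class containing only the uniform simulator gives (5). Put $L=\lceil\log(100m)\rceil$, and let $\Lambda_0$ be a large absolute constant.

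By the Varshamov–Gilbert bound, there is a family $\mathcal F$ of distributions on $\mathcal X$ with $\max\{2,e^{cm}\}\le|\mathcal F|\le2^m$, pairwise distances greater than $2\varepsilon$, and $|mP(x)-1|\le C\varepsilon$ for all $P\in\mathcal F$. For small $\varepsilon$ it has ratio bound 2. Take any $\min\{\lfloor e^H\rfloor,|\mathcal F|^k\}$ elements of $\mathcal F^k$ as the class. Lemma 1 gives $N^*\ge cH/\varepsilon^2$. This suffices if $K<2\Lambda_0L^2$.

Otherwise, for a small absolute constant $c_2$, set

$$J=\frac{c_2H}{kL},\qquad\Lambda=\min\Big\{\frac K{2L^2},\sqrt{\frac{m-1}J}\Big\},\qquad m'=\lfloor J\Lambda^2\rfloor\le m-1 .$$

Since $H\le km$, we have $\Lambda\ge\Lambda_0$. It suffices to prove

$$N^*\ge\frac{c\,kJ\Lambda}{L\varepsilon^2}, \tag{6}$$

because $kJ\Lambda/L\gtrsim\min\{KH/L^4,\sqrt{kmH}/L^{3/2}\}$. If $J\Lambda\le CL$, then (6) follows from (5). So assume that $J\Lambda/L$, and hence $m'$, exceeds a large constant.

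**• Moment matching.** We construct models that are flat apart from a few spikes, where the spikes can mask a large discrepancy. Take the nodes $0,1,2$ and $y_j=\Lambda j^2$ for $1\le j\le L$. The use of squares as nodes is borrowed from [19]. Give node $z$ the weight

$$w(z)=\frac{\prod_j(-y_j)}{\prod_{z'\ne z}(z-z')}.$$

This is a multiple of a divided difference, so it annihilates polynomials of degree at most $L+1$. We have

$$w(0)=\tfrac12,\qquad w(1)=-\prod_j(1-1/y_j)^{-1},\qquad w(2)=\tfrac12\prod_j(1-2/y_j)^{-1},$$

$$|w(y_j)|=\frac1{(y_j-1)(y_j-2)}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{y_j^2}.$$

The negative and positive parts of $w$ have the same mass, which lies in $[1,1+C/\Lambda]$. Let $U$ and $U'$ have these respective parts, normalized, as their laws. Their first $L$ moments agree. Moreover $U\ge1$, and

$$\mathbb P(U\ne1)\le5/\Lambda^2,\qquad\mathbb E(U-1)\le7/\Lambda,\qquad\mathbb P(U'=0)\ge0.4,\qquad\mathbb P(U'=2)\ge0.4 .$$

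**• The class.** Draw $m'$ independent copies of $U$. Condition on the event that at most $500J$ of them differ from 1 and that $\sum_x(U_x-1)\le700m'/\Lambda$. Likewise draw $m'$ copies of $U'$, and condition on at least $m'/3$ zeros and at least $m'/3$ twos. Each event has probability at least $0.98$.

Normalize each vector to a distribution, $r$ or $r'$, on $\{1,\dots,m'\}$. With $\alpha=25\varepsilon^2$, let $\pi$ be the law of the distribution that equals $\alpha r$ on these outcomes and puts mass $1-\alpha$ on outcome $m$. Define $\pi'$ in the same way from $r'$.

Always $r(x)\ge1/(2m')$, while $r'$ vanishes on at least a third of these outcomes. So the two supports have squared distance at least $\alpha/6>4\varepsilon^2$.

Let $\mathcal P=(\operatorname{supp}\pi)^k$. It has ratio bound $2y_L\le K$, and for $c_2$ small,

$$\log|\mathcal P|\le500kJ\log(1+mL)\le H .$$

**• Indistinguishability.** Put $\sigma=1/(20\Lambda L)$, so that $\sigma y_L=L/20$. Expand the Poisson probabilities in powers of their mean. The terms of degree at most $L$ cancel, so the mixtures $\mathrm{Poi}(\sigma U)$ and $\mathrm{Poi}(\sigma U')$ have total variation distance at most

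$$\sum_{i>L}\frac{(L/10)^i}{i!}\le e^{-L}.$$

The two vectors of $m'$ counts are thus within $0.01$ before conditioning and within $0.05$ after it.

Given either vector of intensities, the total count is Poisson with mean at least $2\sigma m'/3$, which is large. It is therefore at least $n'=\lfloor\sigma m'/2\rfloor$ with probability at least $0.99$. Given the total, the counted points in random order are independent draws from $r$ or $r'$. So the mixture laws of $n'$ draws from $r$ and from $r'$ are within $0.07$.

Among $n$ draws under $\pi$ or $\pi'$, more than $100\alpha n$ differ from outcome $m$ with probability at most $0.01$. If $100\alpha n\le\sigma m'/2$, the two laws of $n$ draws are therefore within $0.08$. Lemma 3 rules this out for $n=\lfloor4N(\mathcal P)/k\rfloor$. Hence $N(\mathcal P)\ge ck\sigma m'/\varepsilon^2$, which gives (6). ∎

**Proof for Example 1.** Take the perturbations from the family $\mathcal F$ above. The class has $H\le m+\log k$ and $K=2$, so Theorem 3 gives the guided bound. For a design chosen in advance, some site has $\mathbb ET_\theta\le N/k$ under every simulator. Apply Lemma 1 to the models that are anomalous at that site. This gives $C\varepsilon^2N/k\ge cm$. ∎

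## D Proofs for Smooth Simulators

Constants here may depend on $D,d,s,R$. It suffices to attain accuracy $C\varepsilon$ and then rescale. For densities with values in $[1/2,2]$,

$$\|f-g\|_2^2/8\le h^2(f,g)\le\|f-g\|_2^2/2.$$

Write $\|f\|_*=\sup_\theta\|f_\theta\|_{L^2(\mathcal X)}$.

**• Reduction to finitely many sites.** For $p\in\mathcal S$, decompose $p-1=\sum_{j\ge1}f_j$, where $f_j$ contains the frequencies $\xi\in\mathbb Z^{D+d}$ with $2^{j-1}\le|\xi|_\infty<2^j$. Then $\|f_j\|_2\le C2^{-js}$.

Let $G_j\subset\Theta$ be a uniform grid with $C2^j$ points per axis. For a trigonometric polynomial $g$ of degree less than $2^j$ in each variable, exact quadrature and Bernstein's derivative inequality give

$$\sum_{\theta\in G_j}\|g_\theta\|_2^2=|G_j|\,\|g\|_2^2,\qquad\|g\|_*\le2\max_{\theta\in G_j}\|g_\theta\|_2 . \tag{7}$$

Thus $\|f_j\|_*\le C2^{-j(s-D/2)}$. Put $T=\varepsilon^{-1/(s-D/2)}$, and choose $J$ with $2^J\asymp T$ so that $\sum_{j>J}\|f_j\|_*\le\varepsilon/2$ on $\mathcal S$. By (7), two members of $\mathcal S$ that are within $C\varepsilon$ at the $k\asymp T^D$ sites of $G_J$ are within $C'\varepsilon$ everywhere. So it is enough to estimate $p$ on $G_J$ and return a member of $\mathcal S$ that fits the estimates there.

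Each density $p_\theta$, and each mixture of such densities, is within $\varepsilon/2$ in $L^2$ of the space $W$ of trigonometric polynomials in $x$ of degree less than $2^J$. Its dimension is $m\asymp T^d$. Let $e(x)$ be the vector of a real orthonormal basis of $W$. Under $p_\theta$, the covariance of $e(X)$ is at most $2I$.

**• Entropy.** Choose $j_1$ with $2^{-j_1s}\asymp\varepsilon$, and put $u_j=\varepsilon/(1+|j-j_1|)^2$. At each site of $G_j$, record the $m_j\asymp2^{jd}$ Fourier coefficients in $x$ of $f_j$, in units of $u_j/\sqrt{m_j}$, rounded toward zero. By (7), two members of $\mathcal S$ with the same records for all $j$ are within $4\sum_ju_j\le C\varepsilon$ in $\|\cdot\|_*$.

The record of $f_j$ is an integer vector of dimension $b_j\asymp2^{j(D+d)}$. Its squared norm is at most $b_jw_j$, where $w_j=C4^{-js}/u_j^2$. For any $\alpha\in(0,1)$, the logarithm of the number of such vectors is at most

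$$\inf_{\beta>0}b_j\Big(\beta w_j+\log\sum_{z\in\mathbb Z}e^{-\beta z^2}\Big)\le C_\alpha b_jw_j^\alpha .$$

Here we bounded the logarithm by $C_\alpha\beta^{-\alpha/(1-\alpha)}$ and took $\beta=w_j^{\alpha-1}$.

Choose $\alpha$ with $2\alpha s<D+d$ for $j\le j_1$, and with $2\alpha s>D+d$ for $j>j_1$. The latter is possible because $2s>D+d$. The sum over $j$ is then $O(2^{j_1(D+d)})$. After rescaling, for any fixed $c>0$, the class $\mathcal S$ has a $c\varepsilon$-net of log-size $H\lesssim\varepsilon^{-(D+d)/s}$.

**• Guided upper bound.** Let $\bar e$ and $\bar e'$ be independent averages of $e(X)$ over $n'$ draws. To test a mixture $q$, use

$$\langle\bar e-\mathbb E_qe,\ \bar e'-\mathbb E_qe\rangle .$$

Its mean is $\Delta^2$, where $\Delta$ is the norm of the projection of $p_\theta-q$ on $W$. Its variance is at most $4\Delta^2/n'+4m/n'^2$.

If $h(p_\theta,q)>\varepsilon$, then $\Delta^2\ge\varepsilon^2$. If $h^2(p_\theta,q)\le\varepsilon^2/32$, then $\Delta^2\le\varepsilon^2/4$. With $n'=\lceil C\sqrt m/\varepsilon^2\rceil$, the threshold $\varepsilon^2/2$ separates these cases with probability at least $0.9$.

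In round $i$, take a majority vote over $2^i\lceil C\log k\rceil$ independent copies. This satisfies Assumptions 2 and 3 with $\delta=\min\{0.01,1/k\}$, $\eta=\varepsilon^2/32$ and $n_*=n_0\asymp\varepsilon^{-2}\sqrt m\log k$. Use the Bayesian trainer on the net above. Theorem 1 and Markov's inequality give

$$N_{\rm guided}\lesssim\varepsilon^{-2}\big(\varepsilon^{-(D+d)/s}+T^{D+d/2}\log T\big).$$

**• Fixed upper bound.** By [16], the mean of a distribution with covariance $\Sigma$ can be estimated from $n\gtrsim\log(2/\delta')$ draws with error at most $C\sqrt{(\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\delta'))/n}$, with probability $1-\delta'$. Apply this to $e(X)$ at each site of $G_J$, with $\delta'=0.1/k$ and $n\asymp m/\varepsilon^2$. Since $\log k\lesssim m$, we get $N_{\rm fixed}\lesssim T^{D+d}/\varepsilon^2$.

**• Lower bounds.** Let $\phi$ and $\chi$ be smooth functions supported inside the unit cubes of $\mathbb R^D$ and $\mathbb R^d$. Assume $\phi\ge0$, $\max\phi=1$, $\int\chi=0$ and $\max|\chi|=1$. Divide both tori into cubes of side $1/B$, and let $\phi_I$ and $\chi_g$ be the rescaled copies on these cubes. For a set $E$ of parameter cubes, consider

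$$p=1+A\varepsilon\sum_{I\in E}\phi_I(\theta)\sum_g\omega_{I,g}\chi_g(x),\qquad\omega_{I,g}=\pm1,$$

where $A$ is a large constant. Disjointness of the supports, with interpolation for noninteger $s$, gives

$$\|p-1\|_{H^s}\le CA\varepsilon B^s(|E|/B^D)^{1/2}.$$

So $p\in\mathcal S$ for small $\varepsilon$ in two cases: when $E$ contains all cubes and $B=\lfloor c\varepsilon^{-1/s}\rfloor$, and when $E$ is one cube and $B=\lfloor cT\rfloor$. Each simulation has divergence at most $C\varepsilon^2$ from the uniform law. By the Varshamov–Gilbert bound, there are $\exp(c|E|B^d)$ sign patterns with pairwise $\rho$-distances greater than $2\varepsilon$.

In the first case, Lemma 1 gives $N_{\rm guided}\gtrsim\varepsilon^{-2-(D+d)/s}$.

In the second case, a design with budget $N$ chosen in advance visits some cube at most $N/B^D$ times in expectation. Lemma 1, applied to perturbations in that cube, gives $N_{\rm fixed}\gtrsim T^{D+d}/\varepsilon^2$.

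Finally, consider a sequential procedure with budget $N$ in the second case. Choose a cube $I$ that it visits at most $N/B^D$ times in expectation when $p\equiv1$. Under a perturbation in $I$, a simulation at $\theta\in I$ can be generated as follows: with probability $\phi_I(\theta)$ draw from $1+A\varepsilon\sum_g\omega_g\chi_g$, and otherwise draw uniformly.

As in Lemma 3, run the procedure on $n=\lfloor4N/B^D\rfloor$ draws from this density or from the uniform one. Accept if it visits $I$ at most $n$ times and returns an emulator within $\varepsilon$ of the uniform simulator. The acceptance probability is at least $0.65$ under uniformity. It is at most $0.1$ under each perturbation, since these are more than $2\varepsilon$ from uniform. Lemma 2 then forces $n\gtrsim B^{d/2}/\varepsilon^2$. Hence $N_{\rm guided}\gtrsim T^{D+d/2}/\varepsilon^2$, which completes the proof of Theorem 5. ∎
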